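# A coloring proof of the hardness of finite adaptability

Claude

*Autonomous unpublished manuscript*

**Abstract**—In two-stage robust optimization with finite adaptability, the decision-maker prepares a few contingency plans and selects one once the uncertainty is observed. Bertsimas and Caramanis proved that choosing two plans optimally is NP-hard, even with continuous variables and a right hand side that ranges over a simplex. We give a two-paragraph proof, in which the two plans color the vertices of the simplex. Under the same restrictions, it also gives strong NP-hardness, and NP-hardness of approximation within any factor below $6/5$.

## I. INTRODUCTION

Decisions under uncertainty are often made in stages, and later decisions can use what has been observed in the meantime. In the robust setting [1], this leads to the problem

$$
\begin{aligned}
\min:\quad & c^\top x+\sup_{\omega\in\Omega} d^\top y(\omega)\\
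\text{s.t.}:\quad & A(\omega)x+B(\omega)y(\omega)\ge b(\omega),\qquad \forall\,\omega\in\Omega .
\end{aligned}
\tag{I.1}
$$

Bertsimas and Caramanis [2] introduced *$k$-adaptability*, in which $y(\cdot)$ may take only $k$ values. For $k=1$ and polyhedral uncertainty, this is a linear optimization problem. Their Proposition 5 shows that $k=2$ is already NP-hard, even when the variables are continuous, only the right hand side is uncertain, and it ranges over a generalized simplex $\operatorname{conv}\{v_1e_1,\dots,v_me_m\}$. We take this as the main theorem of [2].

The proof in [2] reduces from PARTITION, and it has to determine the optimal value of its instances exactly. It puts the two plans in a normal form and imposes a family of covering inequalities, whose derivation is deferred to the thesis [6]. It then argues that these are tight and that the two plans have equal cost. Finally, it solves the resulting equations.

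We know of no other proof for this setting. Later papers [10], [14] cite [2] for the result, as does the recent classification [13, Table 3]. Other hardness results, such as those of [4], [9], concern binary decisions.

*Remark 1:* Two other headline results of [2] need qualification. The convergence statement (Proposition 1 there) was refuted and repaired in [10]. We discuss the tractability statement (Proposition 6 there) in Section V. We do not revisit the duality results, Propositions 2–4 of [2].

**Contributions and Paper Outline**

Two ingredients come from [2]: the constraint $y\ge b$ over a simplex, and the observation that each vertex must be dominated by one of the plans. For finitely many scenarios, treating their assignment to plans as a partitioning problem is also a familiar device (see, e.g., [5]).

What we add is a choice of instance in which the points between the vertices need no optimization. The lower bound inspects only the vertices, and the upper bound always cuts the simplex at level $1/2$. All the steps of the original proof listed above disappear, and the optimal value is never computed.

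Section II gives the definitions. Section III contains the whole proof, whose only external input is the NP-completeness of SET SPLITTING. Two independent supplements follow. Section IV gives a short proof for the particular instances used in [2]. Section V shows that when the matrix $A$ is uncertain, 2-adaptability is NP-hard even with a single uncertain parameter.

## II. DEFINITIONS

Throughout, $\Omega$ is a polytope, the data depend affinely on $\omega$, and all variables are continuous. Given $x$, a plan $y$ *serves* $\omega$ if $A(\omega)x+B(\omega)y\ge b(\omega)$.

A *split* is a cover $\Omega=\Omega_1\cup\Omega_2$, where the regions may overlap. The 2-adaptability problem is

$$
\mathrm{Adapt}_2(\Omega)\triangleq
\min_{\Omega=\Omega_1\cup\Omega_2}
\left[
\begin{aligned}
\min:\quad & c^\top x+\max\{d^\top y,\ d^\top z\}\\
\text{s.t.}:\quad & y \text{ serves every } \omega\in\Omega_1\\
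& z \text{ serves every } \omega\in\Omega_2
\end{aligned}
\right].
\tag{II.2}
$$

The value $\mathrm{Adapt}_k(\Omega)$ is defined in the same way with $k$ regions and plans, and $\mathrm{Static}(\Omega)=\mathrm{Adapt}_1(\Omega)$.

An algorithm may describe a split in any form that lets us test membership in $\Omega_1$ in polynomial time. A hyperplane is one such form. A solution $(x,y,z)$ is another, with the regions taken to be the sets served by $y$ and by $z$.

When only the right hand side is uncertain, we identify $\omega$ with $b$. We write $e_i$ for the $i^{th}$ unit vector, $b(S)=\sum_{i\in S}b_i$, and

$$
\Delta\triangleq\operatorname{conv}\{e_1,\dots,e_m\}=\{b\ge 0:\ b_1+\dots+b_m=1\}.
$$

This is the generalized simplex with all $v_i=1$. Both of its descriptions are short, so it does not matter which is given as input.

## III. COMPLEXITY

An instance of SET SPLITTING is a nonempty family $\mathcal C$ of three-element subsets of $\{1,\dots,m\}$. It asks whether the elements have a *proper* 2-coloring, that is, one in which no member of $\mathcal C$ is monochromatic. This problem is NP-complete ([11]; [8, problem SP4]).¹

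**Proposition 1:** Computing 2-adaptability and finding an optimal split are both strongly NP-hard. This holds even when the variables are continuous, only the right hand side is uncertain, the uncertainty set is $\Delta$, and all coefficients lie in $\{0,\pm1\}$.

PROOF. Given $\mathcal C$, consider the following problem, with first-stage variable $x\in\mathbb R$ and second-stage variable $y\in\mathbb R^m$:

$$
\begin{aligned}
\min:\quad & x\\
\text{s.t.}:\quad & x\ge \textstyle\sum_{i\in C}y_i, && \forall\, C\in\mathcal C\\
& y\ge b, && \forall\, b\in\Delta .
\end{aligned}
\tag{III.3}
$$

We claim that $\mathrm{Adapt}_2(\Delta)<3$ if and only if $\mathcal C$ has a proper 2-coloring.

Suppose that a split $\Delta=\Omega_1\cup\Omega_2$ admits a solution with $x<3$. Give $i$ the first color if $e_i\in\Omega_1$, and the second color otherwise. If some $C\in\mathcal C$ were monochromatic, a single plan would dominate $e_i$ for all three $i\in C$, forcing $x\ge3$. Hence the coloring is proper.

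Conversely, let $S,T$ be the classes of a proper coloring. Let $y$ equal $1$ on $S$ and $1/2$ on $T$, and let $z$ equal $1/2$ on $S$ and $1$ on $T$. Every $b\in\Delta$ has $b(T)\le 1/2$ or $b(S)\le 1/2$. In the first case $y\ge b$, and in the second $z\ge b$. Every $C\in\mathcal C$ meets both classes, so both plans satisfy the remaining constraints with $x=5/2$.

This proves the claim, so the optimal value decides SET SPLITTING. So does an optimal split, since we need only check whether the coloring it induces is proper. $\square$

The static value of (III.3) is $3$, because a single plan must dominate every $e_i$. The proof therefore shows that it is NP-hard to distinguish

$$
\mathrm{Adapt}_2(\Delta)\le 5/2
\qquad\text{from}\qquad
\mathrm{Adapt}_2(\Delta)=\mathrm{Static}(\Delta)=3 .
\tag{III.4}
$$

In particular, it is NP-hard to approximate the value within any factor below $6/5$, or to decide whether a second plan helps at all. The split in the proof is given by the hyperplane $b(S)=1/2$, so all these conclusions persist if only hyperplane splits are allowed.

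*Remark 2:* By the same argument, $k$ plans of cost below $3$ give a proper $k$-coloring. Dinur, Regev and Smyth [7] proved that, for each fixed $k\ge2$, it is NP-hard to distinguish families of triples with a proper 2-coloring from those with no proper $k$-coloring. By their theorem, which Proposition 1 does not need, the second case of (III.4) may be strengthened to $\mathrm{Adapt}_k(\Delta)=3$.

¹ The version in [8] also allows two-element sets. To remove them, add one triple $\{p,q,r\}$ of new elements, and replace each $\{i,j\}$ by $\{i,j,p\}$, $\{i,j,q\}$, $\{i,j,r\}$. Both colors must occur among $p,q,r$, so these triples say exactly that $i$ and $j$ differ.

## IV. THE ORIGINAL EXAMPLE

Proposition 1 proves the theorem under all the restrictions stated in [2]. The instances used there have one further feature, a single cost constraint:

$$
\min\Big\{x:\ x\ge \textstyle\sum_i y_i,\quad y\ge b\ \ \ \forall\, b\in\operatorname{conv}\{v_1e_1,\dots,v_me_m\}\Big\},
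\tag{IV.5}
$$

where $v_1,\dots,v_m>0$. So that nothing in the original argument is lost, we also recover its formula for the value of these instances, without solving any equations. We use a standard observation, which is also applied to edges in [10].

**Lemma 1:** Suppose that two plans together serve a segment, and each serves at least one of its points. Then some point of the segment is served by both.

PROOF. The two served sets are closed, and a segment is connected. $\square$

**Proposition 2** ([2])**:** Scale $v$ so that $\sum_i v_i=1$. Then the 2-adaptable value of (IV.5) is $1-\max_S v(S)\,v(S^c)$.

PROOF. Dividing $y_i$ and $b_i$ by $v_i$ turns the uncertainty set into $\Delta$ and the cost constraint into $x\ge v^\top y$. For a set $S$ with complement $T$, write $s=v(S)$ and $t=v(T)$. Since $s+t=1$, we have $s+t^2=t+s^2=1-st$.

Fix $S$. Every $b\in\Delta$ has $b(T)\le t$ or $b(S)\le s$. In the first case, $b$ is dominated by the plan equal to $1$ on $S$ and $t$ on $T$. In the second, it is dominated by the plan equal to $s$ on $S$ and $1$ on $T$. Each plan costs $1-st$, which proves the upper bound.

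For the lower bound, it suffices to consider a solution $(x,y,z)$ with $x<1$. Let $S=\{i:e_i\in\Omega_1\}$, so that $y\ge1$ on $S$ and $z\ge 1$ on $T$. Both sets are nonempty, since $x<1$. Choose $i\in S$ minimizing $z_i$, and $j\in T$ minimizing $y_j$. By Lemma 1, both plans serve some $b$ on the edge $[e_i,e_j]$, so

$$
z_i+y_j\ \ge\ b_i+b_j\ =\ s+t .
$$

Thus $y_j\ge t$ or $z_i\ge s$. The first gives $x\ge v^\top y\ge s+t^2$, and the second gives $x\ge v^\top z\ge t+s^2$. In either case $x\ge 1-st$. $\square$

The value equals $3/4$ exactly when some $S$ has $v(S)=1/2$, which is the PARTITION problem. The formula also shows that the subset-sum recursion solves (IV.5) in pseudo-polynomial time for integer weights. Thus the reduction of [2] gives only weak NP-hardness.

## V. ONE-DIMENSIONAL UNCERTAINTY

Proposition 6 of [2] is a positive counterpart of the hardness theorem. It asserts that an $\varepsilon$-optimal hyperplane split can be computed in time polynomial in the dimensions and in $1/\varepsilon$, if any one of three quantities is fixed. These are the dimension of the uncertainty, the number of variables, and the number of uncertain constraints. We explain here why we offer no proof of that statement.

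We use a theorem of Matsui [12], which says that the following problem is NP-hard. Given a rational $K>0$ and a nonempty rational polytope $Q=\{u:Fu\ge f\}$ on which $u_1,u_2>0$, decide whether some $u\in Q$ has $u_1u_2\le K$. For related work on linear programs with parametric matrices, see [3].

**Proposition 3:** If the matrix $A$ may be uncertain, it is NP-hard to distinguish $\mathrm{Adapt}_2(\Omega)=-1$ from $\mathrm{Adapt}_2(\Omega)=0$. This holds even when $\Omega$ is an interval, only four constraints are uncertain, and the static problem is feasible. It also holds if only hyperplane splits are allowed.

PROOF. After rescaling $u$ and $K$, we may assume that $u_1,u_2\le1$ on $Q$. Let $\Omega=[-1,2]$. With first-stage variables $(\tau,u)$ and a scalar second-stage variable $y$, consider

$$
\begin{aligned}
\min:\quad & -\tau\\
\text{s.t.}:\quad & Fu\ge\tau f,\qquad 0\le\tau\le1\\
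& (\omega-1)\tau\le y\le(\omega+1)\tau\\
& \omega u_1\le K\tau+2y\\
& u_2\le\omega\tau+2(\tau-y).
\end{aligned}
\tag{V.6}
$$

Setting all variables to zero gives a static solution of cost $0$.

If $u\in Q$ has $u_1u_2\le K$, take $\tau=1$. The plan $y=0$ serves $[-1,u_2]$ and the plan $z=1$ serves $[u_2,2]$. Hence a hyperplane split attains the value $-1$.

Conversely, suppose that some solution has $\tau>0$. Dividing all variables by $\tau$, we may assume that $\tau=1$ and $u\in Q$. A plan $y$ serving $-1$ has $y\le0$, and a plan $z$ serving $2$ has $z\ge1$, so these are the two plans. By Lemma 1, both serve some $\omega$. The last two constraints, applied to $y$ and to $z$ respectively, give $\omega u_1\le K$ and $u_2\le\omega$. Hence $u_1u_2\le K$. If no such $u$ exists, the value is therefore $0$. $\square$

Suppose that $\varepsilon$ measures the error in the objective, with the constraints satisfied exactly. Taking $\varepsilon=1/3$, we see that Proposition 6 of [2], in its stated generality, would imply $\mathrm P=\mathrm{NP}$. Our example says nothing about right hand side uncertainty, a fixed number of variables, or solutions that may violate the constraints slightly.

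## VI. CONCLUSION

The hardness of 2-adaptability is already present in the choice of which plan serves which vertex. In (III.3), any improvement over the static solution requires a proper coloring of the vertices, and every proper coloring yields an improvement through one hyperplane cut. These two observations prove the theorem of Bertsimas and Caramanis, and strengthen it to strong NP-hardness with a constant gap.
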